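# Does Normalized SGD Always Reach Equilibrium? An Exact Criterion and a Limit Cycle in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with weight decay on a normalized model is widely expected to reach an equilibrium in which the angular update (AU) equals $\sqrt{2\lambda\eta}$ and determines the limiting risk. We decide when this is true for a class of high-dimensional normalized single-index models, trained by discrete SGD with their actual mini-batch noise. The training dynamics converges to a Liénard oscillator, whose friction does not depend on the learning rate or weight decay. Equilibrium is reached for all hyperparameters if and only if one explicit function is strictly decreasing. Least squares satisfies this criterion, and logistic regression on well-separated Gaussian classes violates it. In the latter case we prove that SGD follows a unique limit cycle, on which the test error keeps moving between almost zero and almost chance level. This happens although the loss has a single local minimum, the noise never vanishes, and the step size is far below the full-batch stability threshold. The initial weight norm sets the phase of the cycle, and forgetting it takes order $(\lambda\eta)^{-2}$ steps. Hence the fast equilibrium conjecture does not hold uniformly in the dimension.

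## 1 Introduction

Normalization makes a loss invariant to the scale of the weights. Gradients then lengthen the weight vector, while weight decay (WD) shortens it. The balance of these effects is called equilibrium (van Laarhoven, 2017), and the resulting motion is called Spherical Motion Dynamics (SMD; Wan et al., 2021). At equilibrium the weights turn by about $\sqrt{2\lambda\eta}$ per step, where $\eta$ is the learning rate (LR) and $\lambda$ is the WD factor. Li et al. (2020) conjectured that training also forgets its initialization within $\tilde O(1/\lambda\eta)$ steps. Versions of this *fast equilibrium conjecture* have been proved within a basin, for a fixed model as $\lambda\eta\to0$ (Li et al., 2022; Wang & Wang, 2022; Li et al., 2024).

Our starting point is the study of the Noisy Rayleigh Quotient [NRQ], which asks how SMD shapes the loss. It shows that AU governs the limiting risk, that a rising AU can cause an "escape" from the optimum, and that the initial norm acts through AU. Its noise has constant size, so AU acts on the loss but the loss cannot act on AU. Equilibrium is therefore guaranteed, and escape is transient. That paper suggests that lasting effects of the initial norm come from reaching different local minima.

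Experiments indicate that equilibrium can fail. Lobacheva et al. (2021) observed periodic destabilization, and derived conditions for jumps from assumed bounds on gradient norms. Other analyses tie oscillations and spikes to a curvature threshold (Lyu et al., 2022; X. Li et al., 2026) or, in unnormalized models, to large deviations (Gess & Heydecker, 2026). To our knowledge, none derives a limit cycle of normalized SGD from a data distribution, or gives a necessary and sufficient condition for equilibrium in a class of learning problems.

We obtain both by letting the loss act back on AU. Our contributions are the following.

- We reduce SMD in normalized single-index models to a Liénard oscillator and obtain an exact criterion for equilibrium (Theorem 1). Both outcomes transfer to discrete SGD, uniformly over all training times (Theorems 2 and 3).
- For logistic regression on well-separated classes, we prove that escape sustains itself. There is a unique limit cycle, and each turn erases almost everything learned (Theorem 4).
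- We show that the initial norm has a lasting effect even with one local minimum. It is forgotten on the time scale $(\lambda\eta)^{-2}$, and no sooner (Theorem 5 and Corollary 2).

## 2 Normalized Single-Index Model

### 2.1 Problem set up

Fix a unit vector $v\in\mathbb R^p$. A sample is a pair $(x,y)$ with $x=sv+z$. The law of $(s,y)\in\mathbb R^2$ does not depend on $p$, and $z\sim\mathcal N(0,I-vv^T)$ is independent of $(s,y)$. The objective is

$$\mathcal L(X)=\mathbb E\,\ell\big(\langle X,x\rangle/\|X\|,\,y\big). \tag{1}$$

Throughout, $s$ and $y$ have exponential moments of all orders. The loss $\ell(u,y)$ is smooth in $u$, with $|\partial_u^j\ell|\le C_je^{C_j(|u|+|y|)}$ for every $j$. We write $\ell'=\partial_u\ell$.

Each step uses a fixed number $B$ of fresh samples. With $\theta_n=X_n/\|X_n\|$ and $u_i=\langle\theta_n,x_i\rangle$, SGD with WD reads

$$X_{n+1}=(1-\lambda\eta)X_n-\frac{\eta\,g_n}{\|X_n\|},\qquad g_n=\frac1B\sum_{i=1}^B\ell'(u_i,y_i)(x_i-u_i\theta_n). \tag{2}$$

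The objective depends only on the overlap $m=\langle\theta,v\rangle$. It equals $L(m)=\mathbb E\,\ell(u,y)$, where $u=ms+\sqrt{1-m^2}\,\zeta$ and $\zeta$ is an independent standard Gaussian. The signal and the noise are measured by

$$f(m)=-(1-m^2)L'(m),\qquad \tau(m)=\frac1B\,\mathbb E\,\ell'(u,y)^2. \tag{3}$$

### 2.2 Approximating SGD by an ordinary differential equation

Define $\epsilon>0$ and the scaled effective LR $\gamma_n$ by

$$(1-\lambda\eta)^{-2}=1+\frac{\epsilon^2}{p},\qquad \gamma_n=\frac{p\eta}{(1-\lambda\eta)\|X_n\|^2}. \tag{4}$$

We fix $\epsilon$ and let $p\to\infty$, so that $2\lambda\eta\sim\epsilon^2/p$. Put $a_n=\langle g_n,v\rangle$ and $b_n=\|g_n\|^2/p$. Since $g_n\perp\theta_n$, equation (2) gives exactly

$$m_{n+1}=\frac{m_n-\gamma_na_n/p}{\sqrt{1+\gamma_n^2b_n/p}},\qquad \gamma_{n+1}=\gamma_n\frac{1+\epsilon^2/p}{1+\gamma_n^2b_n/p}. \tag{5}$$

Thus $Z_n=(m_n,\gamma_n)$ is a Markov chain on $\mathcal Z=[-1,1]\times(0,\infty)$. In the time $t=n/p$, it follows

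$$\dot m=\gamma f(m)-\tfrac12\gamma^2\tau(m)m,\qquad \dot\gamma=\gamma\big(\epsilon^2-\gamma^2\tau(m)\big). \tag{6}$$

Write $F$ for this vector field and $\varphi_t$ for its flow.

**Lemma 1.** *For all $T,\delta,k>0$, uniformly over $z$ in a compact subset of $\mathcal Z$,*

$$\mathbb P\Big(\max_{n\le Tp}|Z_n-\varphi_{n/p}(z)|>\delta\ \Big|\ Z_0=z\Big)=O(p^{-k}).$$

Limits of this kind are standard (Saad & Solla, 1995; Ben Arous et al., 2022; for adaptive step sizes, Collins-Woodfin et al., 2024). Appendix A proves the form we need.

We always take $Z_0$ independent of the data and converging in probability to a point $z_0\in\mathcal Z$. For fixed $\eta$ and $X_0\sim\mathcal N(0,\tilde\sigma^2I)$, this point is $z_0=(0,\eta/\tilde\sigma^2)$.

### 2.3 Characteristics of SMD in the model

The squared tangent of the angle between $X_n$ and $X_{n+1}$ is $\gamma_n^2b_n/p$. We therefore call $\Delta=\gamma\sqrt{\tau(m)}$ the *scaled AU*. The equilibrium value $\sqrt{2\lambda\eta}$ corresponds to $\Delta=\epsilon$.

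Two functions on $(0,1)$ control the dynamics:

$$S(m)=\frac{2f(m)}{m\sqrt{\tau(m)}},\qquad R(m)=\frac{f(m)}{m^5\,\tau(m)}. \tag{7}$$

In terms of AU, equation (6) becomes

$$\dot m=\frac m2\Delta\big(S(m)-\Delta\big),\qquad \dot\Delta=\Delta\Big(\epsilon^2-\Delta^2+\frac{\tau'(m)}{2\tau(m)}\dot m\Big). \tag{8}$$

So $S(m)$ is the largest AU at which the overlap $m$ can be maintained. The last term of (8) is absent when the noise is constant. When $\tau'<0$, a loss of overlap raises AU, which can cause a further loss of overlap.

*Remark 1.* This regime is dominated by noise, since $\|\mathbb Eg_n\|^2=O(1)$ while $\mathbb E\|g_n\|^2=p\tau+O(1)$. The effective LR is $\gamma/p$, and the Hessian of (1) on the unit sphere is bounded. Their product tends to zero, so the full-batch edge of stability plays no role.

## 3 Analytical Results on the Evolution of the Model

We impose two assumptions, both of which favor equilibrium.

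**Assumption 1** (nondegenerate noise). *We have $\tau>0$ on $[-1,1]$. For $|m|<1$, the vector $\big(\ell'(u,y)(s-mu),\ \ell'(u,y)^2\big)$ has a nonsingular covariance matrix.*

**Assumption 2** (one minimum and one equilibrium). *We have $L'<0$ on $[-1,1]$ and $S'<0$ on $(0,1)$.*

The only local minimum on the sphere is then $v$. The function $S$ decreases from $\infty$ to $0$, so (6) has exactly one equilibrium $z_*=(m_*,\gamma_*)$. It is given by $S(m_*)=\epsilon=\gamma_*\sqrt{\tau(m_*)}$.

**Theorem 1** (criterion for equilibrium). *On $0<m<1$, in the time $d\varsigma=\frac12\gamma m^3\tau(m)\,dt$, system (6) is equivalent to the Liénard equation*

$$\frac{d^2m}{d\varsigma^2}-2m^2R'(m)\frac{dm}{d\varsigma}+\frac{2\big(\epsilon^2-S(m)^2\big)}{m^5\tau(m)}=0. \tag{9}$$

*Moreover:*

1. *Every solution converges to $z_*$ for every $\epsilon$ if and only if $R$ is strictly decreasing.*
2. *For any $R$, every solution converges to $z_*$ when $\epsilon$ is sufficiently small or sufficiently large.*
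3. *If $R'(m_*)<0$, then $z_*$ is a sink. If $R'(m_*)>0$, then $z_*$ is a source, and every other solution converges to a nonconstant periodic orbit.*

Appendix B contains the proof. LR and WD enter (9) only through the restoring force. The sign of the friction is fixed by the loss and the data.

### 3.1 Equilibrium state of SMD

**Theorem 2.** *Suppose that $R$ is strictly decreasing, or that $\epsilon$ is as in Theorem 1(2). Then $Z_n\to z_*$ in probability along every sequence $n=n(p)$ with $n/p\to\infty$. In particular, the limiting risk is $L(S^{-1}(\epsilon))$.*

Appendix C contains the proof. In these cases AU determines the risk, as it does in NRQ, and the relaxation time is $O(1/\lambda\eta)$.

**Least squares.** Let $s,\xi$ be independent standard Gaussians, $y=s+\sigma\xi$ with $\sigma>0$, and $\ell=(u-y)^2/2$. Then $f=1-m^2$ and $B\tau=2(1-m)+\sigma^2$, so

$$(\log S)'<\frac1{1+m}-\frac1m<0,\qquad(\log R)'<\frac1{1+m}-\frac5m<0.$$

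Assumption 1 holds because $(u-y,\,s-mu)$ is a nondegenerate Gaussian vector. Least squares therefore always reaches equilibrium.

**Classification.** Let $y=\pm1$ be uniform and $x\mid y\sim\mathcal N(y\mu v,I)$, with $\mu>0$. Take $\ell=\ell_0(\beta yu)$, where $\beta>0$ is a fixed output scale and $\ell_0(t)$ is $\log(1+e^{-t})$ or $e^{-t}$. The test error is $\Phi(-\mu m)$, where $\Phi$ is the Gaussian distribution function.

Put $\kappa=\beta\mu$, $\psi=-\ell_0'$ and $M_j(t)=\mathbb E\,\psi(t+\beta\zeta)^j$. Then

$$f=\kappa(1-m^2)M_1(\kappa m),\qquad B\tau=\beta^2M_2(\kappa m).$$

We have $(\log M_j)'=-j(1-r_j)$, where $r_j=M_{j+1}/M_j$ for the logistic loss and $r_j=0$ for the exponential loss. Cauchy–Schwarz gives $0\le r_1\le r_2<1$. Hence $M_1/\sqrt{M_2}$ is nonincreasing, and Assumption 2 follows. Assumption 1 holds because $y(s-mu)$ is a nondegenerate Gaussian independent of $yu$, and $\psi$ is positive and nonconstant. Finally,

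$$(\log R)'(m)=\kappa\,\omega(\kappa m)-h(m),\qquad h(m)=\frac5m+\frac{2m}{1-m^2},\qquad\omega=1+r_1-2r_2\le1. \tag{10}$$

The function $h$ is strictly convex, with minimum $\kappa_c\approx9.88$ at $m^2=2-\sqrt{21}/3$. Theorem 1 now gives a threshold.

**Corollary 1.** *For both losses, equilibrium is reached for every $\epsilon$ if $\kappa\le\kappa_c$. For the exponential loss this threshold is sharp. If $\kappa>\kappa_c$ and $m_-<m_+$ solve $h(m)=\kappa$, then $z_*$ is a source for $S(m_+)<\epsilon<S(m_-)$ and a sink outside the closed interval. Here $S(m)=2\mu\sqrt B\,e^{-\beta^2/2}(1-m^2)/m$.*

### 3.2 Beyond equilibrium of SMD

**Self-sustained escape.** When the friction is negative at $m_*$, no amount of training brings SGD to rest.

**Theorem 3.** *Suppose $R'(m_*)>0$ and $z_0\ne z_*$. There are $c,T>0$ with the following property. Let $E_n$ be the event that, over the steps $n\le k\le n+Tp$, each of*

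$$m_k-m_*\qquad\text{and}\qquad\gamma_k\sqrt{\tau(m_k)}-\epsilon$$

*takes a value above $c$ and a value below $-c$. Then $\inf_{n\ge0}\mathbb P(E_n)\to1$ as $p\to\infty$.*

Appendix C contains the proof. In classification these oscillations can be nearly as large as possible.

**Theorem 4.** *Consider either classification loss. Fix $\beta>0$ and $m_*\in(0,1)$, and let $\epsilon=S(m_*)$. For all sufficiently large $\mu$, the point $z_*$ is a source and (6) has exactly one periodic orbit. This orbit is hyperbolic and attracts every solution other than $z_*$. Along it,*

$$0<\min m\le e^{-\kappa/5},\qquad\max m\ge1-\kappa^{-2/5}.$$

Appendix D contains the proof. As $\mu$ grows, the test error in each turn falls to $\Phi(-(1-o(1))\mu)$ and returns to $\frac12-o(1)$. The equilibrium prediction is the constant $\Phi(-\mu m_*)$.

*Remark 2.* LR decay can start this cycle. Train to equilibrium at a large $\epsilon$, and then lower $\eta$ until $\epsilon$ is as in Theorem 4. The overlap at that moment differs from the new $m_*$, so Theorem 3 applies. It also applies after any rescaling of the weights, although rescaling removes the transient escape in the experiments of [NRQ].

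**Initial weight norm.** Suppose that $z_*$ is a source and that one hyperbolic periodic solution $\Gamma$, of period $T_\Gamma$, attracts all other solutions. Theorem 4 provides such a case. Each $z\ne z_*$ has an asymptotic phase $\vartheta(z)\in\mathbb R/T_\Gamma\mathbb Z$, defined by $|\varphi_t(z)-\Gamma(t+\vartheta(z))|\to0$. The phase is continuous, and it is smooth near $\Gamma$ (Guckenheimer, 1975).

**Theorem 5.** *In this setting there are $\nu\in\mathbb R$ and $D>0$ such that the following hold for $z_0\ne z_*$.*

1. *If $n/p\to\infty$ and $n/p^2\to t<\infty$, then*
$$Z_n=\Gamma\big(n/p+\vartheta(z_0)+W_p\big)+o_{\mathbb P}(1),\qquad W_p\Rightarrow\mathcal N(\nu t,Dt).$$
2. *If $n/p^2\to\infty$, then $Z_n\Rightarrow\Gamma(U)$, with $U$ uniform on $[0,T_\Gamma]$.*
3. *As $\gamma_0\to0$, we have $\vartheta(0,\gamma_0)=\epsilon^{-2}\log\gamma_0+\mathrm{const}+o(1)$ modulo $T_\Gamma$.*

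Under Gaussian initialization, the loss at a given step $p\ll n\ll p^2$ is therefore asymptotically periodic in $\log\tilde\sigma$ for large $\tilde\sigma$. In the setting of Theorem 4, varying $\tilde\sigma$ over a fixed compact interval moves the classifier at that step from almost perfect to almost random.

**Corollary 2.** *In the setting of Theorem 5, let $X_n$ and $X'_n$ be runs whose limiting initial states have different phases. This can be arranged by changing only the initial norm. Then*

$$\sup_{n\ge n_p}\big|\mathbb E\mathcal L(X_n)-\mathbb E\mathcal L(X'_n)\big|\to0\qquad\Longleftrightarrow\qquad(\lambda\eta)^2n_p\to\infty.$$

Appendix E contains both proofs. The loss depends only on the function computed by the model. Corollary 2 therefore rules out a dimension-free $\tilde O(1/\lambda\eta)$ mixing time in function space.

## 4 Relation to Real Data Observations

We report no new experiments. The cycle of Theorem 4 has the qualitative shape that Lobacheva et al. (2021) observed in batch-normalized networks. As the classifier improves, its gradients shrink and WD reduces the norm. AU eventually exceeds the level that the current overlap can sustain, and the model collapses and starts again. Our results show that mini-batch noise suffices to produce this shape. They do not establish that it is the cause in any particular network.

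The results are also consistent with existing equilibrium theorems. Fixing the model and sending $\lambda\eta\to0$ corresponds to small $\epsilon$, where Theorem 2 gives equilibrium.

## 5 Conclusion

In normalized single-index models, SMD is an oscillator, and the monotonicity of $f/(m^5\tau)$ decides whether it always comes to rest. When it does, AU determines the limiting risk. For logistic regression it can instead cycle permanently, and it then remembers its initial norm for order $(\lambda\eta)^{-2}$ steps. Our analysis uses one normalized weight vector, fresh samples and isotropic nuisance coordinates, and takes $p\to\infty$ with the data parameters fixed. General covariances and several normalized layers remain open.

## A One-step estimates and proof of Lemma 1

Gaussian integration by parts gives

$$\frac d{dm}\mathbb E\,G(u,s,y)=\mathbb E[s\,\partial_uG-m\,\partial_u^2G]$$

for smooth $G$ with exponentially bounded derivatives. Iterating shows that $L$ and $\tau$ are smooth on the closed interval $[-1,1]$.

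Decompose each sample along a plane containing $v$ and $\theta$, and along its orthogonal complement. This gives

$$a=\sqrt{1-m^2}\,\bar a,\qquad b=\frac{\bar a^2+\bar b\chi}{p},$$

where

$$\bar a=\frac1B\sum_i\ell'_i\,\big(\sqrt{1-m^2}\,s_i-m\zeta_i\big),\qquad\bar b=\frac1{B^2}\sum_i(\ell'_i)^2,$$

and $\chi\sim\chi^2_{p-2}$ is independent of $(\bar a,\bar b)$. We have $\mathbb Ea=-f$ and $\mathbb E\bar b=\tau$. The mixed moments of $(a,b)$ are polynomials in $1/p$, with coefficients continuous in $m$. Also $b\to\bar b$ in every $L^k$, uniformly in $m$.

Let $Y=p(Z_1-Z_0)$, given $Z_0=z$. The functions $(1+t)^{-1}$ and $(1+t)^{-1/2}$ have bounded derivatives on $t\ge0$. We may therefore expand (5) in $1/p$, with remainders bounded by polynomials in $|a|$ and $b$. The leading term of $Y$ is $\big(-\gamma a-\frac12\gamma^2mb,\ \gamma(\epsilon^2-\gamma^2b)\big)$. Uniformly on compact sets, it follows that

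$$\mathbb EY=F(z)+\frac{F_1(z)}p+O(p^{-2}),\qquad\operatorname{Cov}Y\to\Sigma(z),\qquad\mathbb E|Y|^k=O(1), \tag{11}$$

with $F_1$ and $\Sigma$ continuous. Under Assumption 1, $\Sigma$ is positive definite for $|m|<1$. A step longer than $p^{-1/2}$ has probability $O(p^{-k})$ for every $k$.

**Proof of Lemma 1.** Stop the chain when it leaves a compact neighborhood of the relevant ODE trajectories. By (11), the stopped chain is an Euler scheme for $F$, plus an accumulated error $O(1/p)$, plus a martingale. Burkholder's inequality bounds the $2k$-th moment of the martingale's maximum by $O(p^{-k})$. Gronwall's and Markov's inequalities finish the proof. ∎

**A bound for all times.** Under Assumption 1, the Paley–Zygmund inequality gives $\mathbb P(b\ge c)\ge c$ for some $c>0$, uniformly in $m$ and large $p$. For every starting $\gamma>0$, equation (5) then yields

$$p\,\mathbb E[\gamma_1-\gamma]\le\epsilon^2\gamma-c'\gamma\min(p,\gamma^2),\qquad p\,\mathbb E[\gamma_1^{-1}-\gamma^{-1}]\le-\frac{\epsilon^2}{2\gamma}+C\gamma.$$

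For large $p$, the sum of the right sides is at most $C'-c''(\gamma+\gamma^{-1})$. Iteration gives

$$\sup_n\mathbb E[\gamma_n+\gamma_n^{-1}\mid Z_0]\le\gamma_0+\gamma_0^{-1}+C''. \tag{12}$$

## B Proof of Theorem 1

We use three facts about planar flows (Perko, 2001):

- A compact limit set without equilibria is a periodic orbit (Poincaré–Bendixson).
- A periodic orbit meets a transversal arc at most once.
- The derivative of the return map of a periodic orbit is $\exp\oint\operatorname{div}$.

**Confinement.** We have $\frac d{dt}\gamma^{-2}=2\tau-2\epsilon^2\gamma^{-2}$. Hence eventually $c\epsilon\le\gamma\le C\epsilon$, with $c,C$ independent of $\epsilon$. Moreover, $\dot m>0$ for $m\le0$, and $\dot m<0$ at $m=1$. So a compact subset of $(0,1)\times(0,\infty)$ absorbs every compact subset of $\mathcal Z$ in finite time.

**The oscillator.** Put $w=\gamma/m^2$. The noise terms in (6) cancel in the derivative of $w$:

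$$\frac d{dt}\log w=\epsilon^2-\frac{2\gamma f}{m}. \tag{13}$$

In the time $\varsigma$ we obtain

$$\frac{dm}{d\varsigma}=P:=2m^2R-w,\qquad\frac{dw}{d\varsigma}=\frac{2\epsilon^2}{m^5\tau}-4mRw.$$

Substituting $w=2m^2R-P$ gives

$$\frac{dP}{d\varsigma}=2m^2R'P-\frac{2\epsilon^2}{m^5\tau}+8m^3R^2.$$

Since $S^2=4m^8\tau R^2$, this is (9). The corresponding energy satisfies

$$\mathcal E=\frac{P^2}2+\int_{m_*}^m\frac{2(\epsilon^2-S(r)^2)}{r^5\tau(r)}\,dr,\qquad\frac{d\mathcal E}{d\varsigma}=2m^2R'(m)P^2. \tag{14}$$

It has a strict minimum at $z_*$, because $S'<0$.

**Part 3.** The linearization of (9) at $z_*$ has positive determinant and trace $2m_*^2R'(m_*)$. This gives the sink and the source. A source belongs to the forward limit set of no other solution, so confinement and Poincaré–Bendixson give the periodic orbit.

**Part 1.** Let $R$ be strictly decreasing. Then $\mathcal E$ is nonincreasing, so $R'(m)P^2=0$ along every solution in a limit set. If $P\ne0$ at some time, then $m$ sweeps an interval on which $R'=0$, which is impossible. Thus $P\equiv0$, and the limit set is $\{z_*\}$.

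Conversely, suppose $R$ is not strictly decreasing. Then some $m_0$ has $R'(m_0)>0$, or has a neighborhood on which $R$ is constant. Take $\epsilon=S(m_0)$. In the first case, Part 3 applies. In the second, $\mathcal E$ is conserved near its strict minimum, so nearby solutions do not converge to $z_*$.

**Part 2.** Since $(\log R)'=-5/m-2m/(1-m^2)+O(1)$, we have $R'<0$ near $0$ and near $1$. The sign of $\dot m$ is that of $\gamma^\circ(m)-\gamma$, where

$$\gamma^\circ=\frac{2f}{m\tau}=2m^4R\asymp\frac{1-m}m.$$

By confinement, every solution eventually satisfies $(1-m)/m\asymp\epsilon$. For small or large $\epsilon$ it therefore stays where $R'<0$, and the argument of Part 1 applies. ∎

**Shape of periodic orbits.** By (9), the two parts of $\{P=0\}$ on either side of $m_*$ are transversal arcs. A periodic orbit thus consists of one ascent, from a minimum $m_1<m_*$ to a maximum $m_2>m_*$, and one descent. In particular, it surrounds $z_*$.

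## C Proofs of Theorems 2 and 3

**Theorem 2.** In the stated cases, (14) shows that $z_*$ is Lyapunov stable. Since it attracts every point, it attracts compact sets uniformly. Fix $\delta>0$. By (12), one compact set contains $Z_k$ with probability at least $1-\delta$, for each $k$ and all large $p$. Choose an integer $T$ such that $\varphi_T$ maps this set within $\delta$ of $z_*$. Now apply Lemma 1 from step $n-Tp$. ∎

**Theorem 3.** Since $z_*$ is a source, there is a positive definite quadratic form $V$ in $z-z_*$ with $\nabla V\cdot F\ge cV$ near $z_*$. Let $\mathcal U$ be a small open sublevel set of $V$ whose closure excludes $z_0$. For large $A$, put

$$\mathcal B=[-1,1]\times[A^{-1},A],\qquad\mathcal D=\mathcal B\setminus\mathcal U.$$

Both $z_0$ and the compact set $\varphi_1(\mathcal D)$ lie in the interior of $\mathcal D$ relative to $\mathcal Z$. We claim that

$$\inf_n\mathbb P\big(Z_k\in\mathcal D\text{ for some }k\in[n,n+p]\big)\to1. \tag{15}$$

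By Lemma 1, a chain started in $\mathcal D$ is in $\mathcal D$ after each of the next $p^3$ blocks of $p$ steps, with probability $1-o(1)$. This proves the claim for $n\le p^3$.

For larger $n$, apply (12) at step $n-p^3$. It then suffices to show that, from any compact set, the chain reaches $\mathcal D$ within $p^3$ steps with probability $1-o(1)$. It reaches $\mathcal B$ in $O(p)$ steps by Lemma 1. For $z\in\mathcal U$ and large $p$, (11) gives

$$\mathbb E[V(Z_1)-V(z)]\ge\frac{cV(z)}p-\frac{C|z-z_*|}{p^2}+\frac{c}{p^2}\ge\frac{c}{2p^2}.$$

The value of $V$ is bounded up to and including the exit from $\mathcal U$, because $\gamma_{k+1}\le2\gamma_k$. Optional stopping bounds the mean exit time by $Cp^2$. With probability $1-o(1)$, the chain therefore exits within $p^3/2$ steps, by a step shorter than $p^{-1/2}$. It then lands in $\mathcal D$, which proves (15).

Every solution starting in $\mathcal D$ converges to a nonconstant periodic orbit, on which $m-m_*$ takes both signs. On that orbit $\gamma$ is nonconstant, since otherwise $m$ would be a nonconstant periodic solution of a scalar autonomous equation. By (6), $\Delta-\epsilon$ therefore also takes both signs.

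By continuous dependence and compactness of $\mathcal D$, there are $c,T_0>0$ such that, from every point of $\mathcal D$, both quantities exceed $2c$ and fall below $-2c$ before time $T_0$. Apply Lemma 1 at the first visit in (15), and take $T=T_0+1$. ∎

## D Proof of Theorem 4

Here constants depend only on $\beta$ and $m_*$, and $o(1)$ refers to $\kappa\to\infty$. Dominated convergence gives $e^{jt}M_j(t)\to e^{j^2\beta^2/2}$, so $M_j(t)\asymp e^{-jt}$ on $t\ge0$. Consequently,

$$1-Ce^{-t}\le\omega(t)\le1,\qquad\frac{S(m)}\epsilon\asymp\frac{1-m}m,\qquad mR(m)\asymp\frac{B\kappa(1-m)e^{\kappa m}}{m^4}.$$

Consider any periodic orbit, with extreme overlaps $m_1<m_*<m_2$. Define

$$\rho=\frac\Delta S=\frac\gamma{\gamma^\circ},\qquad q=\frac{\epsilon^2}{S^2},\qquad H=(\log\gamma^\circ)'=\kappa\omega(\kappa m)-\frac1m-\frac{2m}{1-m^2}.$$

Then $\dot m=\gamma f(1-\rho)$, so $\rho<1$ on the ascent and $\rho>1$ on the descent. Also $q\le1$ exactly when $m\le m_*$. On either branch,

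$$\frac{d\log\gamma}{dm}=\frac2m\,\frac{q-\rho^2}{\rho(1-\rho)},\qquad\frac{d\log\rho}{dm}=\frac{d\log\gamma}{dm}-H. \tag{16}$$

Let $\delta=\kappa^{-2/5}$ and $I=[\delta,1-\delta]$. Uniformly on $I$, we have $H=(1+o(1))\kappa$ and $(1+q)/m=o(\kappa)$. In particular $R'>0$ on $I$, so $z_*$ is a source. On $I$ we also have

$$\frac{d\log\rho}{dm}\le-\frac\kappa2 \tag{17}$$

in each of the following cases:

- (i) $\frac13\le\rho<1$ and $m\le m_*$;
- (ii) $\rho>1$ and $m\ge m_*$;
- (iii) $\rho=\frac13$.

Indeed, in (i) and (ii) the fraction $(q-\rho^2)/(\rho(1-\rho))$ is at most $(1+\rho)/\rho\le4$. In (iii) it is at most $9q/2$.

**Step 1: an ascent from the bottom reaches the top.** Suppose $m_1<\delta$. By (i), $\rho$ falls to at most $1/3$ somewhere in $[\delta,2\delta]$. By (iii), it remains at most $1/3$ until $m=1-\delta$. An ascent ends only at $\rho=1$, so $m_2>1-\delta$.

**Step 2: a descent from the top reaches the bottom.** Suppose $m_2>1-\delta$, and put $\bar m=1-2\delta$. By (ii), the descent has $\rho(\bar m)\ge e^{\kappa\delta/2}>3$.

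While $\rho\ge3$, equation (16) gives $d\log\gamma/dm\le3/m$. Thus $\gamma/m^3=2\rho\,mR(m)$ does not decrease as the descent proceeds, and

$$\rho(m)\ge\rho(\bar m)\,\frac{\bar mR(\bar m)}{mR(m)}.$$

The last ratio is at least one on $[\delta,\bar m]$, where $mR$ is increasing. On $[e^{-\kappa/5},\delta]$ it is at least $c\delta e^{\kappa/5-3\kappa\delta}>1$. So $\rho$ cannot return to $3$ on $[e^{-\kappa/5},\bar m]$, and $m_1<e^{-\kappa/5}$.

By (14), a periodic orbit cannot have its overlap contained in $I$. Hence one of the two hypotheses above holds, and each implies the other. This proves the amplitude bounds for every periodic orbit.

**Step 3: every periodic orbit is hyperbolic and attracting.** Let $T_\Gamma$ be the period. By (13),

$$\oint\frac{\gamma f}m\,dt=\frac{\epsilon^2T_\Gamma}2.$$

Computed in the coordinates $(m,P)$, the logarithm of the derivative of the return map is

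$$\Lambda=\oint2m^2R'\,d\varsigma=\oint\gamma f\,(\log R)'\,dt\le\kappa\oint\gamma f\,dt-\frac52\epsilon^2T_\Gamma, \tag{18}$$

where we used (10).

We first bound the period. We have $\frac d{dt}\log\gamma\le\epsilon^2$. Comparing the ascent at $\delta$ with the descent at $1-\delta$ gives

$$\epsilon^2T_\Gamma\ge\log\frac{\gamma^\circ(1-\delta)}{\gamma^\circ(\delta)}=\int_IH\,dm=(1-o(1))\kappa. \tag{19}$$

Next we bound $\oint\gamma f\,dt=\oint|dm|/|1-\rho|$ on five arcs.

*(a) The arc $m\le\kappa^{-2}$.* It contributes at most $\kappa^{-2}\oint(\gamma f/m)\,dt=\kappa^{-2}\epsilon^2T_\Gamma/2$.

*(b) The ascent from $\kappa^{-2}$ to $2\delta$.* For $m\le2\delta$, we have $q=o(1)$ and $H\ge-C/m$. By (16), there is a constant $c_0\in(0,\frac12)$ such that $d\log\rho/dm\le-1/m$ whenever $1-c_0\le\rho<1$. Hence $\rho\le1-c_0$ on $[2m_1,2\delta]$. Since $2m_1<\kappa^{-2}$, this arc contributes at most $2\delta/c_0$.

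*(c) The ascent from $2\delta$ to $1-\delta$.* Here $\rho\le1/3$, so the contribution is at most $3/2$.

*(d) The arc from $1-\delta$ through $m_2$ to $1-2\delta$.* The total variation of $m$ is at most $3\delta$, so the part with $\rho\ge3$ contributes $O(\delta)$. On the remaining part,

$$\Delta<\Delta_0:=3S(1-2\delta)\le C\epsilon\delta.$$

Integrate the derivative of $\min(\Delta,\Delta_0)$ over the arc, using (8) and $|\tau'|/(2\tau)\le\kappa$. This gives

$$\frac{\epsilon^2}2\int_{\{\Delta<\Delta_0\}}\Delta\,dt\le\Delta_0(1+3\kappa\delta).$$

Since $\gamma f=m\Delta S/2\le C\epsilon\delta\Delta$, the remaining part contributes at most $C\delta^2(1+\kappa\delta)=o(1)$.

*(e) The descent from $1-2\delta$ to $\kappa^{-2}$.* Here $\rho\ge3$, so the contribution is at most $1/2$.

Inserting these bounds into (18) and using (19), we obtain

$$\Lambda\le(2+o(1))\kappa-\big(\tfrac52-o(1)\big)\epsilon^2T_\Gamma\le-\big(\tfrac12-o(1)\big)\kappa<0.$$

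**Step 4: uniqueness.** Two periodic orbits would bound an invariant annulus without equilibria. Take a nonperiodic point in it, for example one close to its boundary. By Poincaré–Bendixson, its backward limit set is a periodic orbit. That orbit cannot be attracting, which contradicts Step 3. Existence and global attraction follow from Theorem 1(3). ∎

## E Proofs of Theorem 5 and Corollary 2

Part 1 adapts to our chain the method of phase reduction, developed rigorously for diffusions by Giacomin et al. (2018).

**Part 1.** Given $\delta>0$, choose a compact neighborhood of $\Gamma$ whose forward orbits stay within $\delta/2$ of $\Gamma$, and which some $\varphi_T$ maps into its own interior. Applying Lemma 1 to successive blocks gives a constant $T_\delta$ such that, with probability $1-o(1)$,

$$\operatorname{dist}(Z_k,\Gamma)\le\delta\qquad\text{for all }T_\delta p\le k\le p^3. \tag{20}$$

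Fix one $\delta$ small enough that $\vartheta$ is smooth on the $2\delta$-neighborhood of $\Gamma$, and let $k_0=\lceil T_\delta p\rceil$. Since $\vartheta(\varphi_tz)=\vartheta(z)+t$, Lemma 1 gives $\vartheta(Z_{k_0})-k_0/p\to\vartheta(z_0)$ in probability. The same identity gives $\nabla\vartheta\cdot F=1$.

For $k\ge k_0$, let $d_k=\vartheta(Z_{k+1})-\vartheta(Z_k)-1/p$, using a local real lift of $\vartheta$. Set $d_k=0$ after the chain leaves the $\delta$-neighborhood, and also on steps longer than $p^{-1/2}$. With probability $1-o(1)$, neither modification occurs before step $p^3$. Until the chain leaves, Taylor's formula and (11) give

$$\mathbb E[d_k\mid Z_k]=\frac{\nu(Z_k)+o(1)}{p^2},\qquad\operatorname{Var}(d_k\mid Z_k)=\frac{D(Z_k)+o(1)}{p^2},\qquad\mathbb E[d_k^4\mid Z_k]=O(p^{-4}),$$

where

$$\nu(z)=\nabla\vartheta\cdot F_1+\tfrac12\operatorname{tr}\big(\nabla^2\vartheta\,(\Sigma+FF^T)\big),\qquad D(z)=\nabla\vartheta^T\Sigma\,\nabla\vartheta>0.$$

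Let $\nu$ and $D$ be the time averages of these continuous functions over $\Gamma$. Apply Lemma 1 and (20) with an arbitrarily small tolerance. Apart from a bounded number of initial blocks, every block of $\lfloor T_\Gamma p\rfloor$ steps then follows one turn of $\Gamma$ as closely as we wish. Therefore, in probability,

$$p^{-2}\sum_{k_0\le k<n}\nu(Z_k)\to\nu t,\qquad p^{-2}\sum_{k_0\le k<n}D(Z_k)\to Dt.$$

The fourth-moment bound gives the Lindeberg condition. By the martingale central limit theorem, $W_p=\sum_{k_0\le k<n}d_k\Rightarrow\mathcal N(\nu t,Dt)$. Finally, (20) gives $Z_n=\Gamma(\vartheta(Z_n))+o_{\mathbb P}(1)$, which proves Part 1.

**Part 2.** Part 1 holds along every convergent sequence of starting points in the compact set $\mathcal D$ of Appendix C. It is therefore uniform over $\mathcal D$. Fix $t>0$. By (15), with probability $1-o(1)$ the chain visits $\mathcal D$ within $p$ steps after $n-\lceil tp^2\rceil$. Apply Part 1 from the first such visit. As $t\to\infty$, a Gaussian of variance $Dt$ taken modulo $T_\Gamma$ tends to the uniform law, uniformly in its mean. Letting $p\to\infty$ and then $t\to\infty$ proves Part 2.

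**Part 3.** Fix $\bar\gamma>0$ with $\bar\gamma^2\max\tau<\epsilon^2$. Below this level $\gamma$ increases, and

$$\frac{dm}{d\gamma}=\frac{f-\gamma\tau m/2}{\epsilon^2-\gamma^2\tau}$$

is regular up to $\gamma=0$. The solution from $(0,\gamma_0)$ thus reaches the level $\bar\gamma$ at a point that converges as $\gamma_0\to0$. The limit differs from $z_*$, because $\bar\gamma<\gamma_*$. The time taken is

$$\frac1{\epsilon^2}\log\frac{\bar\gamma}{\gamma_0}+\int_{\gamma_0}^{\bar\gamma}\frac{\gamma\tau\,d\gamma}{\epsilon^2(\epsilon^2-\gamma^2\tau)},$$

and the integral converges. Subtracting this time from the phase of the endpoint proves Part 3. ∎

**Corollary 2.** Recall that $(\lambda\eta)^{-2}\asymp p^2$. If $n_p/p^2\to\infty$, Part 2 applies to every sequence $n\ge n_p$, so the supremum tends to zero.

Otherwise, $n_p\le tp^2$ along a subsequence, for some $t>0$. Let $Q(r)$ be the loss at $\Gamma(r)$. It has exactly one maximum per turn, by the shape of periodic orbits and $L'<0$. Its minimal period is therefore $T_\Gamma$. The function

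$$Q_t(r)=\mathbb E\,Q\big(r+\nu t+\sqrt{Dt}\,\zeta\big)$$

has the same minimal period, because its Fourier coefficients are those of $Q$ multiplied by nonzero numbers.

For the two distinct phases $\vartheta,\vartheta'$, there is thus an $r$ with $Q_t(r+\vartheta)\ne Q_t(r+\vartheta')$. Choose $n\ge tp^2$ with $n=tp^2+O(p)$ and $n/p\to r$ modulo $T_\Gamma$. By Part 1, the two expected losses converge to these different values. Part 3 shows that distinct phases can be obtained by changing only the initial norm. ∎
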